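\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{\arg\min}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand\me{\mathrm{e}}
\newcommand\mR{\mathbb{R}}
\newcommand\mE{\mathbb{E}}
\newcommand\mP{\mathbb{P}}
\newcommand\mF{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newcommand\TV{\mathrm{TV}}
\newcommand\diag{\mathrm{diag}}

\begin{document}

\title{\textbf{Stationarity Is Enough: Simultaneous Inference on Sparse VAR(1) Models with Finite Variance and Fisher Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guarantees for high-dimensional vector autoregressive (VAR) models usually involve a quantitative measure of stability, which can be exponentially large in the dimension $p$. We show that no such measure is needed when the process is observed in its stationary regime. Consider a VAR(1) model whose transition matrix $A$ has $s$-sparse rows and whose i.i.d.\ innovations have bounded covariance and bounded Fisher information. From $n\gtrsim s^2\log(np)$ observations, a robust best subset estimator has row error $O(s\sqrt{\log(np)/n})$, uniformly over all $A$ with spectral radius below one. If a robust innovation covariance also has a bounded inverse with boundedly many nonzero entries per row, a de-biased estimator and a multiplier bootstrap give uniformly valid simultaneous intervals, provided $s^2\log^{5/2}(np)=o(\sqrt n)$ and $\log p=o(n^{1/10})$. The main tool is a deterministic inequality for Gram determinants, which also applies to nonlinear stationary processes. For $s,\log\gamma\gtrsim\log n$, we show that transient growth $\gamma=\sup_t\|A^t\|$ costs $s\min(s,\log\gamma)/n$ in entrywise error, up to a factor $\log(np)$. Stationarity cannot be replaced by stability: for a process started at zero, uniformly consistent estimation is impossible with $s=6$, $p=O(n)$ and spectral radius $1/2$. The estimators use exhaustive search.
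\end{abstract}

\section{Introduction}
The model $X_t=AX_{t-1}+\eps_t$ has a causal stationary solution whenever the spectral radius $\rho(A)$ is below one. In fixed dimension, this is all that classical inference asks of the dynamics. High-dimensional theory asks for more. \cite{han2015direct} assumed $\|A\|<1$, and \cite{basu2015regularized} worked with the extreme eigenvalues of the spectral density. Conditions of the same nature underlie robust estimation (\cite{wang2023rate}) and bootstrap inference (\cite{krampe2021bootstrap}, \cite{zhang2023statistical}). To cover the gap between $\|A\|<1$ and $\rho(A)<1$, \cite{liu2021high,liu2021robust} used the spectral decay index $\tau$, the time the powers of $A$ take to become contractive, together with the largest norm $\gamma$ that they reach on the way. \cite{liu2021high}, which is our starting point, obtained simultaneous inference with heavy-tailed innovations under scaling conditions that are polynomial in $\tau$ and $\gamma$.

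These quantities can be enormous for simple matrices. Let $A$ have $0.7$ on the diagonal and $0.49$ on the superdiagonal, which is one long block of a simulation design in \cite{liu2021high}. Then $\rho(A)=0.7$, while $\|A^{p-1}\|\geq1.19^{p-1}/\sqrt p$. When $p\gg n$, even a bound that is linear in $\log\gamma$ is vacuous.

A second line of work avoids mixing arguments. \cite{simchowitz2018learning} and \cite{sarkar2019near} bounded the least squares error through the log-determinant of a Gramian, which they controlled by the Jordan form of $A$ and the condition number of its Jordan basis. \cite{chen2026self} proved that, for general regressors of dimension at least two, the underlying self-normalized martingale admits no nontrivial scale-invariant bound. They obtained one when all conditional laws have bounded densities with respect to a fixed measure. Inference that is robust to unit roots was developed by \cite{hecq2023inference} and \cite{holberg2023uniform} for structured classes of integrated processes. On the negative side, \cite{tsiamis2021linear} found exponential sample complexity under degenerate noise, \cite{tu2022learning} gave lower bounds for regression from few trajectories, and \cite{naeem2023high} studied failures of least squares on large Jordan blocks.

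In this paper, we ask whether $\rho(A)<1$ alone permits simultaneous inference on a sparse transition matrix. We take the innovations to be i.i.d.\ with bounded covariance and bounded Fisher information, and obtain three answers.
\begin{itemize}
\item[(i)] In the stationary regime it does. Of order $s^2\log(np)$ observations suffice for estimation (Theorem \ref{pilot}). Under a sparsity condition on the innovation precision, the bootstrap is valid for $s$ up to $n^{1/4}$, apart from powers of $\log(np)$, when $\log p=o(n^{1/10})$ (Theorem \ref{boot}). Nothing depends on $\tau$, $\gamma$, $1-\rho(A)$, the size of the entries of $A$, or the covariance of $X_t$.
\item[(ii)] Transient growth adds $s\min(s,\log\gamma)/n$ to the minimax entrywise error. This is sharp up to a factor $\log(np)$ when $s,\log\gamma\gtrsim\log n$ (Theorems \ref{expansion} and \ref{lower}).
\item[(iii)] Outside the stationary regime it does not. There is a class of sparse stable models on which $A$ is estimable at rate $\sqrt{\log n/n}$ from a stationary sample, but cannot be estimated consistently from a sample started at zero (Theorem \ref{zero}).
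\end{itemize}
The main new ingredient is Lemma \ref{det}. It bounds the Gram determinant of any sequence in $\mR^m$ by determinants of averages of blocks of $m$ consecutive terms. Under stationarity all these blocks have the same second moments, so the first $m$ observations already determine the volume spanned by the whole sample, up to a factor polynomial in $n$. Our results concern statistical limits: the pilot estimator takes $(np)^{O(s)}$ operations (Remark \ref{comp}).

Section \ref{main} constructs the estimators and states the upper bounds. Section \ref{estimation} gives the determinant inequality and a Bernstein-type inequality derived from it. Section \ref{GA} treats Gaussian approximation, and Section \ref{LB} contains the lower bounds. The proofs are in the appendix.

We close with notation. For a vector, $|v|_q$ is the $\ell_q$ norm and $|v|_0$ is the number of nonzero entries, and $e_j$ are the coordinate vectors. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. Total variation distance is $\TV$. We put $\mF_t=\sigma(\eps_t,\eps_{t-1},\dots)$, $\mE_t=\mE[\,\cdot\,|\mF_t]$ and $h(x)=\min(x^2,1)$. Throughout $n,p\geq2$. Constants $c,C>0$ may change from line to line and depend only on the constants $J,L,C_0$ introduced below.

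\section{Main Results}\label{main}
\subsection{Vector autoregressive model}
We observe $X_0,\dots,X_n\in\mR^p$ from
\begin{equation}\label{var}
X_t=AX_{t-1}+\eps_t,
\end{equation}
and write $a_k^\top$ for the $k$-th row of $A$. Fix $s\geq1$ and $\gamma\in[1,\infty]$.
\begin{itemize}
\item[(A1)] $\rho(A)<1$, $\max_k|a_k|_0\leq s$, $\sup_t\|A^t\|\leq\gamma$, and $X_t=\sum_{j\geq0}A^j\eps_{t-j}$ is the stationary solution.
\item[(A2)] The $\eps_t$ are i.i.d.\ with mean zero, $\mathrm{Cov}(\eps_t)\preceq\sigma^2I$, and a density $f$ such that
$$\int\big(\sqrt{f(x+v)}-\sqrt{f(x)}\big)^2dx\leq J|v|_2^2/4\quad\text{for all }v\in\mR^p.$$
\end{itemize}
The case of main interest is $\gamma=\infty$, in which (A1) asks only for sparsity and stationarity. The last part of (A2) is the integrated form of the bound $JI$ on the Fisher information matrix. It covers Gaussian and multivariate $t$ laws with well-conditioned covariance, and independent $t$, Laplace or logistic coordinates. Symmetry is not required.

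The upper bound $\sigma$ is taken as known. Dividing the data by $10\sigma$ leaves $A$ unchanged, so we assume $\sigma=1/10$ in Sections \ref{main}--\ref{GA}. All rates are expressed through
\begin{equation}\label{K}
K=s\min\{s\log(np),\ \log(\gamma np)\},\qquad\text{so that}\quad s\log(np)\leq K\leq s^2\log(np).
\end{equation}

\subsection{De-biased estimator}
Let $\ell(x)=1-\me^{-x^2/2}$ and $\psi=\ell'$. The pilot estimator of row $k$ is
\begin{equation}\label{best}
(\widehat\nu_k,\widehat a_k)\in\argmin_{\nu,b}\sum_{t=1}^n\ell(X_{tk}-\nu-b^\top X_{t-1}),
\end{equation}
subject to $|\nu|\leq1$, $|b|_0\leq s$ and $\max_t|X_{tk}-b^\top X_{t-1}|\leq np$. Here and below, an estimator is set to zero when it is undefined.

\begin{thm}\label{pilot}
Assume (A1), (A2) and $K\leq cn$. With probability at least $1-C/(np)$,
$$\max_k|\widehat a_k-a_k|_2\leq C\sqrt{K/n}\leq Cs\sqrt{\log(np)/n}.$$
\end{thm}

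Let $\nu_k$ minimize $\mE\ell(\eps_{tk}-\nu)$; it is unique by Lemma \ref{loss}. Put
$$\widetilde\eps_{tk}=\eps_{tk}-\nu_k,\qquad\xi_{tk}=\psi(\widetilde\eps_{tk}),\qquad\mu_k=\mE\psi'(\widetilde\eps_{tk}),\qquad G=\mE[\xi_t\eps_t^\top].$$
Then $\mE\xi_t=0$. The sample versions are $\widehat\eps_{tk}=X_{tk}-\widehat\nu_k-\widehat a_k^\top X_{t-1}$, $\widehat\xi_{tk}=\psi(\widehat\eps_{tk})$ and $\widehat\mu_k=n^{-1}\sum_t\psi'(\widehat\eps_{tk})$. Given an estimate $\widehat\Omega$ of $\Omega=G^{-1}$, define the rows of $\check A$ by
\begin{equation}\label{debias}
\check a_k=\widehat a_k+\widehat\mu_k^{-1}\,\widehat\Omega\ \frac1n\sum_{t=2}^n\widehat\xi_{tk}\,\widehat\xi_{t-1}.
\end{equation}
This is a one-step correction in the sense of \cite{bickel1975one}. The weighted regressor of \cite{liu2021high} is replaced by the lagged residual score. Using lagged innovations as instruments is the idea behind lag augmentation; see \cite{montiel2021local} and \cite{dufour2024simple}.

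\subsection{Estimation of the precision matrix}
The matrix $G$ is a robust covariance of the innovations, so the next assumption places no restriction on $A$.
\begin{itemize}
\item[(A3)] $G$ is invertible, each row of $\Omega$ has at most $s_0$ nonzero entries, and $\|\Omega\|_1,\|\Omega\|_\infty\leq L$.
\end{itemize}
\begin{rem}\label{examples}
Lemma \ref{loss} gives $G_{kk}\geq c$. Hence (A3) holds with $s_0=1$ whenever the coordinates of $\eps_t$ are independent. For an elliptical law with covariance $\Sigma$ we have $G=\diag(G_{kk}/\Sigma_{kk})\Sigma$, so (A3) holds if $\Sigma^{-1}$ is sparse with bounded row sums.
\end{rem}
Let $[x]_u$ be $x$ truncated to $[-u,u]$, where $u=\sqrt{n/K}$, and set $\widehat G_{ji}=n^{-1}\sum_t\widehat\xi_{tj}[\widehat\eps_{ti}]_u$. Following \cite{cai2011constrained}, the $j$-th row of $\widehat\Omega$ is
$$\widehat\omega_j\in\argmin\big\{|\omega|_1:\ |\widehat G^\top\omega-e_j|_\infty\leq\lambda_n\big\},\qquad\lambda_n=C_0\sqrt{K/n},$$
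where $C_0$ is a sufficiently large constant depending on $J$ and $L$.

\begin{thm}\label{clime}
Assume (A1)--(A3) and $K\leq cn$. With probability at least $1-C/(np)$,
$$\max_k|\widehat\mu_k-\mu_k|\leq C\sqrt{K/n},\qquad\|\widehat\Omega\|_\infty\leq L,\qquad\|\widehat\Omega-\Omega\|_\infty\leq Cs_0\sqrt{K/n}.$$
\end{thm}

\subsection{Simultaneous inference}
Let $U_t$ be the matrix with entries $U_{t,kj}=\mu_k^{-1}\xi_{tk}(\Omega\xi_{t-1})_j$, and let $\widehat U_t$ be its sample version. The law of $(U_t)$ does not involve $A$.

\begin{thm}\label{expansion}
Assume (A1)--(A3) and $K\leq cn$. With probability at least $1-C/(np)$,
$$\Big\|\check A-A-\frac1n\sum_{t=2}^nU_t\Big\|_{\max}\leq\frac{Cs_0K}n\qquad\text{and}\qquad\|\check A-A\|_{\max}\leq C\sqrt{\frac{\log(np)}n}+\frac{Cs_0K}n.$$
\end{thm}

Take i.i.d.\ standard normal $g_t$, independent of the data. Let $c(\alpha)$ be the conditional $(1-\alpha)$-quantile of $W=\|n^{-1/2}\sum_{t=2}^ng_t\widehat U_t\|_{\max}$. The following is our main theorem on inference.

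\begin{thm}\label{boot}
Suppose that $s_0K\log^{3/2}(np)=o(\sqrt n)$ and $\log p=o(n^{1/10})$. Then, uniformly over all models satisfying (A1)--(A3),
$$\sup_{\alpha\in(0,1)}\Big|\mP\big(\sqrt n\,\|\check A-A\|_{\max}>c(\alpha)\big)-\alpha\Big|\to0.$$
In particular, if $s_0s^2\log^{5/2}(np)=o(\sqrt n)$ and $\log p=o(n^{1/10})$, the procedure run with $\gamma=\infty$ is valid uniformly over all $A$ with $s$-sparse rows and $\rho(A)<1$.
\end{thm}
Thus $\check A_{kj}\pm c(\alpha)/\sqrt n$ are simultaneous confidence intervals, and they yield a test of $H_0:A=A^0$. Since $\widehat U_t$ has bounded entries with high probability, their width is $O_\mP(\sqrt{\log p/n})$ for fixed $\alpha$.

\begin{rem}\label{comp}
The proofs tolerate an additive error of one in \eqref{best}. A grid over the fitted values of each support therefore computes the pilot in $(np)^{O(s)}$ operations. Polynomial time for growing $s$ meets a known obstacle. Let $\Sigma\succ0$ be $q\times q$, with $q$ a power of two. Feed $q$ white noise coordinates into $q$ binary summation trees, with leaf weights $(M^2\Sigma-(q-1)I)^{1/2}$ for large $M$. With standard normal innovations this is a nilpotent VAR with $2$-sparse rows, whose outputs $Y_t$ are i.i.d.\ $N(0,M^2\Sigma)$. Add one coordinate with regression function $w^\top Y_{t-1}$. The resulting process can be simulated from samples $(x,w^\top x)$, $x\sim N(0,\Sigma)$, by Gaussian conditioning. So the problem contains sparse regression with an arbitrary Gaussian design, for which we know of no efficient algorithm using $\mathrm{poly}(s,\log q)$ samples; see \cite{kelner2021power}.
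\end{rem}

\section{Estimation}\label{estimation}
Under (A1) with $\gamma=\infty$, sample covariances need not be close to their expectations, so inequalities centered at the stationary mean are unavailable. We center at conditional means instead. The price of uniformity in the parameter is then a log-determinant, and this section bounds it. The first step is deterministic.

\begin{lem}\label{det}
Let $y_0,\dots,y_{n-1}\in\mR^m$ with $n\geq m$. Let $H_j=(y_j,\dots,y_{j+m-1})\in\mR^{m\times m}$, and let $\mathcal C$ be the convex hull of $\pm H_0,\dots,\pm H_{n-m}$. Then
$$\det\sum_{t=0}^{n-1}y_ty_t^\top\leq\me^{2m}\,n^{m^2}\max_{H\in\mathcal C}(\det H)^2.$$
\end{lem}

\begin{thm}[Growth of the Gram determinant]\label{growth}
Let $(Y_t)$ be any process in $\mR^m$ such that $\mE Y_tY_u^\top$ depends only on $t-u$. Put $\zeta=\mathrm{Vec}(Y_0,\dots,Y_{m-1})$ and $\Gamma=\mE\zeta\zeta^\top$. Suppose that $\Gamma\succ0$ and, for some $\kappa\geq1$,
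\begin{equation}\label{shift}
\TV(\zeta+\Gamma^{1/2}v,\ \zeta)\leq\kappa|v|_2\quad\text{for all }v\in\mR^{m^2}.
\end{equation}
Let $V_n=\sum_{t=0}^{n-1}Y_tY_t^\top$ with $n\geq m$. For $0<\delta<1$, with probability at least $1-\delta$ we have $V_m\succ0$ and
$$\log\frac{\det V_n}{\det V_m}\leq m^2\log n+5m\log(6n\kappa/\delta).$$
\end{thm}
Condition \eqref{shift} concerns one standardized block of length $m$, and does not require linearity, mixing or ergodicity. Every centered Gaussian process satisfies it with $\kappa=1$. In our model $\kappa$ is free of $A$.

\begin{lem}\label{kappa}
Under (A1) and (A2), for every $S\subset\{1,\dots,p\}$ the process $Y_t=X_{t,S}$ satisfies the assumptions of Theorem \ref{growth} with $\kappa=\max(1,\sigma\sqrt J/2)$.
\end{lem}

One consequence, not needed below, is a scale-invariant bound of the kind studied by \cite{chen2026self}.

\begin{cor}\label{self}
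In Theorem \ref{growth}, let $Y_t$ and $\eta_t$ be adapted to a filtration, with $\eta_t$ conditionally centered and $1$-sub-Gaussian given the past. With probability at least $1-\delta$,
$$\Big|V_n^{-1/2}\sum_{t=0}^{n-1}Y_t\eta_{t+1}\Big|_2^2\leq2m^2\log n+Cm\log(2n\kappa/\delta),$$
where $C$ is an absolute constant.
\end{cor}

We now state the Bernstein-type inequality. For $\vartheta=(a,v)\in\mR\times\mR^p$ put
$$d_t(\vartheta)=a+v^\top X_t,\qquad\|\vartheta\|_X^2=a^2+|v|_2^2+\sum_{t=0}^{n-1}(v^\top X_t)^2,$$
and let $\Theta=\{\vartheta:|v|_0\leq2s,\ \|\vartheta\|_X\leq(np)^3\}$. Conditional expectations are computed at fixed $\vartheta$, before any random value is substituted.

\begin{lem}\label{bern}
Assume (A1), (A2) and $n\geq2s$. There is an event $\mathcal E$ of probability at least $1-2/(np)$, on which $\max_{1\leq t\leq n}|\eps_t|_2\leq np$, with the following property. Fix $r\in\{0,1,2\}$, $0<\lambda\leq1/4$, and a set of times $1\leq t\leq n$ with $0\leq t-r<n$. Let $Y_t(\vartheta)=g(\eps_t,\eps_{t-1},d_{t-r}(\vartheta))$, where $|g|\leq2$ and $g$ is $2$-Lipschitz in its last argument. Then on $\mathcal E$, outside an event of probability $(np)^{-4}$,
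$$\Big|\sum_t\big(Y_t(\vartheta)-\mE_{t-1}Y_t(\vartheta)\big)\Big|\leq\lambda\sum_t\mE_{t-1}Y_t(\vartheta)^2+\frac{CK}\lambda\qquad\text{for all }\vartheta\in\Theta.$$
\end{lem}

\section{Gaussian Approximation}\label{GA}
The matrices $U_t$ are bounded, one-dependent martingale differences, however persistent $X_t$ may be. A standard blocking argument therefore reduces their sum to the independent case. Let $D$ be the covariance matrix of $\mathrm{Vec}(U_t)$, and let $Z\sim N(0,D)$.

\begin{thm}\label{gauss}
Assume (A2), (A3) and $\log p=o(n^{1/10})$. The diagonal entries of $D$ lie in $[c,C]$ and, uniformly over the innovation law,
$$\sup_x\Big|\mP\Big(\Big\|\frac1{\sqrt n}\sum_{t=2}^nU_t\Big\|_{\max}\leq x\Big)-\mP(|Z|_\infty\leq x)\Big|\to0.$$
\end{thm}

\section{Lower Bounds}\label{LB}
In this section and its proofs, all constants are absolute. The innovations are Gaussian, with an unknown covariance between $I/4$ and $I$. After rescaling, they satisfy (A2) and (A3) with absolute $J$ and $L$ and with $s_0\leq2$, by Remark \ref{examples}.

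\begin{thm}\label{lower}
Let $n\geq C$, $p\geq s\geq C\log n$ and $n^C\leq\gamma\leq\infty$. Put
$$r_n=\min\{1,\ s\min(s,\log\gamma)/n\}.$$
Let $\mathcal P$ consist of the models satisfying (A1) and $\|A\|\leq1+r_n$, with independent Gaussian innovation coordinates of variances in $[1/4,1]$. Every estimator $\widetilde A$ satisfies
$$\sup_{\mathcal P}\mP\big(|\widetilde A_{11}-A_{11}|\geq cr_n\big)\geq1/3.$$
If $\log p\leq n$, then also $\sup_{\mathcal P}\mP(\|\widetilde A-A\|_{\max}\geq c\sqrt{\log p/n})\geq1/3$.
\end{thm}
Suppose that the conditions of this theorem hold, $K\leq cn$, $s_0$ is bounded, and $J,L$ are large enough to admit $\mathcal P$. Together with Theorem \ref{expansion}, it identifies the minimax entrywise error under (A1)--(A3) as
$$\sqrt{\frac{\log p}n}+\frac{s\min(s,\log\gamma)}n,$$
up to a factor $\log(np)$, and up to a constant if $n\leq p\leq\gamma\leq\me^s$. For $\gamma=\infty$, root-$n$ estimation of a single entry is impossible when $s\gg n^{1/4}$. So the exponent of $s$ in Theorem \ref{boot} is optimal. The corresponding boundary for independent data is near $n^{1/2}$ (\cite{cai2017confidence}).

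The last theorem shows that the upper bounds come from stationarity itself.

\begin{thm}\label{zero}
Let $p\geq Cn$, and start \eqref{var} at $X_0=0$. Let $\mathcal P_0$ consist of the models with $\rho(A)\leq1/2$, $\|A\|\leq C$, $6$-sparse rows, and Gaussian innovations whose covariance lies between $I/4$ and $I$ and is block diagonal with blocks of size at most two. Every estimator satisfies
$$\sup_{\mathcal P_0}\mP\big(\|\widetilde A-A\|_{\max}\geq3/8\big)\geq c.$$
\end{thm}
If the same models are observed in their stationary regime and $p\asymp n$, Theorem \ref{expansion} gives the uniform rate $\sqrt{\log n/n}$.

\appendix
\section{Proofs of Results in Section \ref{main}}
We use the bounds $|\psi|,|\psi'|\leq1$, $|\psi''|\leq2$ and $|\psi'''|\leq3$.

\begin{lem}\label{loss}
Under (A2), $\nu_k$ is unique, $|\nu_k|\leq1/4$, $\mu_k\geq1/2$ and $G_{kk}\geq c$. Moreover, for all $d\in\mR$ and $v\in\mR^p$,
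$$\mE[\ell(\widetilde\eps_{tk}+d)-\ell(\widetilde\eps_{tk})]\geq h(d)/10,\qquad\mE h(d+v^\top\eps_t)\geq c\min(1,|v|_2^2).$$
\end{lem}
\begin{proof}
Let $M(x)=\mE\ell(\eps_{tk}+x)$. Taylor's formula and $\sigma=1/10$ give $|M-\ell|\leq0.005$ and $|M''-\ell''|\leq0.015$. Hence $M(0)\leq0.005$, $M\geq0.025$ for $|x|\geq1/4$, $M\geq0.11$ for $|x|\geq1/2$, and $M''\geq1/2$ for $|x|\leq1/2$. This proves the claims on $\nu_k$ and $\mu_k$, and the first inequality.

Total variation is at most the Hellinger distance. So for a unit vector $v$, shifting $v^\top\eps_t$ by $x$ changes its distribution function by at most $\sqrt J|x|/2$. Thus $v^\top\eps_t$ has a density bounded by $\sqrt J/2$, which gives the second inequality. With Chebyshev's inequality it also gives $G_{kk}=\mE[\widetilde\eps_{tk}^2\exp(-\widetilde\eps_{tk}^2/2)]\geq c$.
\end{proof}

Below, Lemma \ref{bern} and the inequalities of Hoeffding, Bernstein and Azuma are applied $O(p^2)$ times, each with failure probability at most $(np)^{-4}$. We work on $\mathcal E$ and outside all these failure events.

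\begin{proof}[Proof of Theorem \ref{pilot}]
Put $Q(\vartheta)=\sum_{t=0}^{n-1}h(d_t)$ and $\bar Q(\vartheta)=\sum_{t=1}^{n-1}\mE_{t-1}h(d_t)$. Apply Lemma \ref{bern} to $Y_t=h(d_t)$ with $\lambda=1/4$. Since $h^2\leq h$, it gives, together with Lemma \ref{loss},
\begin{equation}\label{small}
cn\min(1,|v|_2^2)\leq\bar Q(\vartheta)\leq2Q(\vartheta)+CK,\qquad\vartheta\in\Theta.
\end{equation}
Let $v_k=a_k-\widehat a_k$ and $\vartheta_k=(\nu_k-\widehat\nu_k,v_k)$, so that $\widehat\eps_{tk}=\widetilde\eps_{tk}+d_{t-1}(\vartheta_k)$. On $\mathcal E$ the true parameter is feasible in \eqref{best}, and hence $\max_{0\leq t<n}|v_k^\top X_t|\leq2np$. If $|v_k|_2>2n^2p$, then $(0,v_k/|v_k|_2)$ lies in $\Theta$ and has $Q\leq1$. This contradicts \eqref{small} when $K/n$ is small enough. So $|v_k|_2\leq2n^2p$, and $\vartheta_k\in\Theta$.

Next take $Y_t=\ell(\widetilde\eps_{tk}+d_{t-1})-\ell(\widetilde\eps_{tk})$. Then $Y_t^2\leq h(d_{t-1})$ and $\mE_{t-1}Y_t\geq h(d_{t-1})/10$. Lemma \ref{bern} with $\lambda=1/20$ gives
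$$0\geq\sum_tY_t(\vartheta_k)\geq Q(\vartheta_k)/20-CK.$$
Combining this with \eqref{small}, we obtain for every $k$
\begin{equation}\label{QK}
Q(\vartheta_k)+\bar Q(\vartheta_k)+n|v_k|_2^2\leq CK.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{clime}]
Let $\delta_{tk}=\widehat\xi_{tk}-\xi_{tk}$. Both $\delta_{tk}^2$ and $|\psi'(\widehat\eps_{tk})-\psi'(\widetilde\eps_{tk})|^2$ are at most $4h(d_{t-1}(\vartheta_k))$, so their sums over $t$ are at most $CK$. The Cauchy--Schwarz and Hoeffding inequalities give the bound on $\widehat\mu_k$.

To treat $\widehat G$, write
$$\widehat G_{ji}=\frac1n\sum_t\widehat\xi_{tj}\big([\widehat\eps_{ti}]_u-[\widetilde\eps_{ti}]_u\big)+\frac1n\sum_t\delta_{tj}[\widetilde\eps_{ti}]_u+\frac1n\sum_t\xi_{tj}[\widetilde\eps_{ti}]_u.$$
Since $\min(|d|,2u)\leq\sqrt{h(d)}+2uh(d)$, the first term is $O(\sqrt{K/n})$ by \eqref{QK}. Since $\mE\widetilde\eps_{ti}^2\leq1$ and $u^2\log(np)\leq n$, Bernstein's inequality gives $n^{-1}\sum_t[\widetilde\eps_{ti}]_u^2\leq C$. So the second term is $O(\sqrt{K/n})$ as well. The mean of the third term is within $1/u$ of $G_{ji}$, and its deviation is at most $C\sqrt{\log(np)/n}+Cu\log(np)/n$. Hence $L\|\widehat G-G\|_{\max}\leq\lambda_n$ for large $C_0$.

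The row $\omega_j$ of $\Omega$ is therefore feasible. It follows that $|\widehat\omega_j|_1\leq|\omega_j|_1\leq L$ and $|G^\top(\widehat\omega_j-\omega_j)|_\infty\leq2\lambda_n$. The first inequality implies that at least half of the $\ell_1$ norm of $\widehat\omega_j-\omega_j$ lies on the support of $\omega_j$. Thus $|\widehat\omega_j-\omega_j|_1\leq2s_0|\widehat\omega_j-\omega_j|_\infty\leq4s_0L\lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
With sums over $2\leq t\leq n$,
$$\sum\widehat\xi_{tk}\widehat\xi_{t-1,j}-\sum\xi_{tk}\xi_{t-1,j}=\sum\delta_{tk}\delta_{t-1,j}+\sum\xi_{tk}\delta_{t-1,j}+\sum\delta_{tk}\xi_{t-1,j}.$$
The first sum on the right is $O(K)$ by Cauchy--Schwarz. For the second, take
$$Y_t=\xi_{tk}\{\psi(\widetilde\eps_{t-1,j}+d_{t-2})-\xi_{t-1,j}\}.$$
Then $\mE_{t-1}Y_t=0$ and $Y_t^2\leq4h(d_{t-2})$. By Lemma \ref{bern} at $\vartheta_j$ and \eqref{QK}, this sum is also $O(K)$.

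For the third sum, let $\Psi(x)=\mE\psi(\widetilde\eps_{tk}+x)$. Then $\Psi(0)=0$, $\Psi'(0)=\mu_k$ and $\Psi^2\leq h$. Apply Lemma \ref{bern} first to $\{\psi(\widetilde\eps_{tk}+d_{t-1})-\xi_{tk}\}\xi_{t-1,j}$, whose conditional mean is $\Psi(d_{t-1})\xi_{t-1,j}$, and then to $\Psi(d_t)\xi_{tj}$. The variance terms are at most $4Q$ and $\bar Q$. So, at $\vartheta=\vartheta_k$,
$$\sum_{t=2}^n\delta_{tk}\xi_{t-1,j}=\sum_{t=1}^{n-1}\mE_{t-1}[\Psi(d_t)\xi_{tj}]+O(K).$$
For fixed $\vartheta$, write $d_t=\pi_t+v^\top\eps_t$ with $\pi_t=a+v^\top AX_{t-1}$. Taylor's formula and $\mE\xi_{tj}=0$ give
$$\mE_{t-1}[\Psi(d_t)\xi_{tj}]=\Psi'(\pi_t)(Gv)_j+O(|v|_2^2).$$
Moreover $|Gv|_\infty\leq|v|_2$, $|\Psi'(\pi_t)-\mu_k|\leq2\sqrt{h(\pi_t)}$, and $h(\pi_t)\leq2\mE_{t-1}h(d_t)+2|v|_2^2$. Summing and using \eqref{QK}, we find
$$\frac1n\sum\widehat\xi_{tk}\widehat\xi_{t-1}=N_k+\mu_kGv_k+R_k,\qquad N_k=\frac1n\sum\xi_{tk}\xi_{t-1},\quad|R_k|_\infty\leq\frac{CK}n.$$
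Substitution in \eqref{debias} yields
$$\check a_k-a_k-\mu_k^{-1}\Omega N_k=(\widehat\mu_k^{-1}\widehat\Omega-\mu_k^{-1}\Omega)(N_k+\mu_kGv_k)+\widehat\mu_k^{-1}\widehat\Omega R_k.$$
Azuma's inequality gives $|N_k|_\infty\leq C\sqrt{\log(np)/n}$, and \eqref{QK} gives $|Gv_k|_\infty\leq C\sqrt{K/n}$. Both claims now follow from Theorem \ref{clime}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
We use the facts (G2) and (G3) stated in Appendix \ref{appGA}. Let $F$ be the distribution function of $|Z|_\infty$, which is continuous. By Theorems \ref{expansion} and \ref{gauss} and (G3), the distribution function of $\sqrt n\|\check A-A\|_{\max}$ is uniformly within $o(1)+Cs_0K\sqrt{\log p/n}=o(1)$ of $F$.

Given the data, $W$ is the maximum norm of a Gaussian vector with covariance $\widehat D=n^{-1}\sum_t\mathrm{Vec}(\widehat U_t)\mathrm{Vec}(\widehat U_t)^\top$. By Theorem \ref{clime}, the entries of $\widehat U_t$ and $U_t$ are bounded, and
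$$\frac1n\sum_t|\widehat U_{t,kj}-U_{t,kj}|\leq Cs_0\sqrt{\frac Kn}+\frac Cn\max_i\sum_t|\delta_{ti}|\leq Cs_0\sqrt{\frac Kn}.$$
Apply Hoeffding's inequality to products of entries of $U_t$, separately for odd and even $t$. We get $\|\widehat D-D\|_{\max}\leq Cs_0\sqrt{K/n}$ with probability tending to one. This bound is $o(\log^{-2}(np))$, because $K\geq\log(np)$. By (G2), the conditional distribution function of $W$ is then uniformly within some deterministic $\epsilon_n=o(1)$ of $F$. On that event, $c(\alpha)$ lies between the quantiles of $F$ at levels $1-\alpha\mp2\epsilon_n$, read as $\mp\infty$ outside $(0,1)$. The theorem follows.
\end{proof}

\section{Proofs of Results in Section \ref{estimation}}
\begin{proof}[Proof of Lemma \ref{det}]
For $T=\{t_1<\dots<t_m\}\subset\{0,\dots,n-1\}$, let $a_T(z)=\det(z_i^{t_j})_{i,j}$, and put $T_0=\{0,\dots,m-1\}$. The quotient $a_T/a_{T_0}=\sum_\mu c_\mu z^\mu$ is a Schur polynomial. It is symmetric, its coefficients are nonnegative, and
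$$\sum_\mu c_\mu=\prod_{i<j}\frac{t_j-t_i}{j-i}\leq n^{m(m-1)/2};$$
see Sections I.3 and I.5 of \cite{macdonald1995symmetric}. Its degree in each variable is at most $n-m$.

Apply the linear functional $z_1^{u_1}\cdots z_m^{u_m}\mapsto\prod_iy_{u_i,i}$ to the identity $a_T=\sum_\mu c_\mu z^\mu a_{T_0}$. This gives
$$\det(y_{t_1},\dots,y_{t_m})=\sum_\mu c_\mu\,\mathcal D(H_{\mu_1},\dots,H_{\mu_m}),$$
where $\mathcal D(M_1,\dots,M_m)$ is the determinant of the matrix whose $i$-th row is the $i$-th row of $M_i$. The form $\mathcal D$ is multilinear, and $\mathcal D(M,\dots,M)=\det M$. Since $c_\mu$ is invariant under permutations of $\mu$, we may replace $\mathcal D$ by its symmetrization. By the polarization formula, the symmetrized term equals
$$\frac1{2^mm!}\sum_{r\in\{\pm1\}^m}r_1\cdots r_m\det\Big(\sum_ir_iH_{\mu_i}\Big).$$
Its absolute value is at most $(m^m/m!)\max_{\mathcal C}|\det|\leq\me^m\max_{\mathcal C}|\det|$. Square, and sum over the at most $n^m$ sets $T$ by the Cauchy--Binet formula.
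\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
Let $F(x)$ be the determinant of the matrix with vectorization $\Gamma^{1/2}x$. It is a nonzero homogeneous polynomial of degree $m$. Let the unit vector $v$ attain $F_*=\max_{|x|_2=1}|F(x)|$. Form the blocks $H_j$ from $(Y_t)$, and put $w_j=\Gamma^{-1/2}\mathrm{Vec}(H_j)$.

By stationarity, $\mE|w_j|_2^2=m^2$ for every $j$. So with probability at least $1-\delta/2$, all $w_j$ lie in the ball of radius $R=m\sqrt{2n/\delta}$. The ball is convex and symmetric, so on this event $\max_{\mathcal C}|\det|\leq R^mF_*$.

Let $B=\{x:|F(x)|\leq\eta^mF_*\}$. For any $w$, the polynomial $y\mapsto F(w+yv)$ has degree $m$ and leading coefficient $\pm F_*$. Hence $w+yv\in B$ only if $y$ is within $\eta$ of one of its $m$ complex roots. Such real $y$ have measure at most $2m\eta$. By \eqref{shift},
$$\mP(w_0\in B)\leq\kappa r+\frac1{2r}\int_{-r}^r\mP(w_0+yv\in B)\,dy\leq\kappa r+\frac{m\eta}r.$$
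This equals $\delta/2$ for $r=\delta/(4\kappa)$ and $\eta=\delta^2/(16m\kappa)$. Since $\det V_m=F(w_0)^2$, Lemma \ref{det} gives, with probability at least $1-\delta$,
\[\frac{\det V_n}{\det V_m}\leq n^{m^2}(\me R/\eta)^{2m}\leq n^{m^2}(6n\kappa/\delta)^{5m}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{kappa}]
The block $\zeta$ has a density, so $\Gamma\succ0$. Write $\zeta=\Phi\eps$, where $\eps=(\eps_t)_{t\in\mathbb Z}$ and $\Phi$ has summable rows. Then $\Gamma\preceq\sigma^2\Phi\Phi^\top$. Hence $u=\Phi^\top(\Phi\Phi^\top)^{-1}\Gamma^{1/2}v$ satisfies $\Phi u=\Gamma^{1/2}v$ and $|u|_2\leq\sigma|v|_2$. The squared Hellinger distance is subadditive over product measures, so $\TV(\eps+u,\eps)\leq\sqrt J|u|_2/2$. Applying $\Phi$ cannot increase total variation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{self}]
Split the sum into $S_1$ over $t<m$ and $S_2$ over $t\geq m$. We have $S_1^\top V_n^{-1}S_1\leq\sum_{t=1}^m\eta_t^2\leq2m\log(6m/\delta)$ with probability at least $1-\delta/3$. Apply Theorem 1 of \cite{abbasi2011improved} conditionally on the past at time $m$, with regularizer $V_m$. It states that, with probability at least $1-\delta/3$,
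$$S_2^\top V_n^{-1}S_2\leq\log(\det V_n/\det V_m)+2\log(3/\delta).$$
Now use Theorem \ref{growth} with $\delta/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bern}]
Let $m=\min(2s,p)$ and $N=(np)^3$. For $|S|=m$, put $V_S=I+\sum_{t=0}^{n-1}X_{t,S}X_{t,S}^\top$. By Markov's inequality, $\max_t|\eps_t|_2\leq np$ with probability at least $1-1/(np)$. We first construct $\mF_{m-1}$-measurable matrices $\Lambda_S\succ0$ and the event $\mathcal E$, on which
\begin{equation}\label{ratio}
\Lambda_S\preceq V_S\quad\text{and}\quad\log(\det V_S/\det\Lambda_S)\leq CK\qquad\text{for all }S.
\end{equation}

If $K=s^2\log(np)$, take $\Lambda_S=I+\sum_{t=0}^{m-1}X_{t,S}X_{t,S}^\top$. For $V\succeq V'\succ0$, differentiation shows that $\log\det(xI+V)-\log\det(xI+V')$ is nonincreasing in $x\geq0$. So \eqref{ratio} follows from Lemma \ref{kappa} and Theorem \ref{growth} with $\delta=p^{-m}/(np)$.

Otherwise, let $W_S=I+\sum_{t=0}^{n-1}(A^tX_0)_S(A^tX_0)_S^\top$. On the event above, $|X_t-A^tX_0|_2\leq\gamma n^2p$. Hence $V_S\preceq BW_S$ and $W_S\preceq BV_S$ with $B=2+2\gamma^2n^5p^2$. Take $\Lambda_S=W_S/B$.

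We now use the method of mixtures (\cite{pena2009self}). Let $Z_t=Y_t-\mE_{t-1}Y_t$. Since $|\lambda Z_t|\leq1$ and $\me^x\leq1+x+x^2$ for $|x|\leq1$,
$$M_\pm(\vartheta)=\exp\sum_{t\geq m}\big(\pm\lambda Z_t(\vartheta)-\lambda^2\mE_{t-1}Y_t(\vartheta)^2\big)$$
satisfies $\mE_{m-1}M_\pm(\vartheta)\leq1$. Let $\Pi_S$ be the uniform law on $\{(a,v)\in\mR\times\mR^S:a^2+v^\top\Lambda_Sv\leq4N^2\}$. It is $\mF_{m-1}$-measurable, so $\mE\int M_\pm\,d\Pi_S\leq1$. Thus, outside an event of probability $(np)^{-4}$,
$$\int M_\pm\,d\Pi_S\leq2p^m(np)^4\qquad\text{for all $S$ and both signs}.$$

Work on $\mathcal E$, and let $\vartheta\in\Theta$ have $v$ supported in $S$. By \eqref{ratio}, the $\|\cdot\|_X$-ball of radius $1/N$ around $\vartheta$ in $\mR\times\mR^S$ lies in the support of $\Pi_S$. Its mass is
$$(2N^2)^{-m-1}(\det\Lambda_S/\det V_S)^{1/2}\geq\me^{-CK}.$$
Each of $Y_t$, $\mE_{t-1}Y_t$ and $\mE_{t-1}Y_t^2$ is $Cnp$-Lipschitz for $\|\cdot\|_X$. This is immediate for $r\geq1$. For $r=0$ it follows from
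$$\mE_{t-1}Y_t=\int g\big(x,\eps_{t-1},d_t+v^\top(x-\eps_t)\big)f(x)\,dx,$$
the same formula for $g^2$, and $|\eps_t|_2\leq np$. So $\log M_\pm$ varies by at most $C$ on the ball, and $\log M_\pm(\vartheta)\leq CK$. The omitted terms $t<m$ contribute at most $4m$ to $|\sum Z_t|$.
\end{proof}

\section{Proof of the Result in Section \ref{GA}}\label{appGA}
We use three published facts about centered vectors in $\mR^P$, $P\geq2$. Here $Z$ is Gaussian with coordinate variances in $[c,C]$.
\begin{itemize}
\item[(G1)] Let $S_1,\dots,S_w$ be i.i.d.\ with the covariance of $Z$, and let their coordinates have sub-Gaussian norms at most $C$. The Kolmogorov distance between $|w^{-1/2}\sum S_b|_\infty$ and $|Z|_\infty$ is at most $C'(\log^7(Pw)/w)^{1/6}$ (\cite{cck2017central}, Proposition 2.1).
\item[(G2)] If $Z'$ is Gaussian with covariance within $\Delta$ of that of $Z$ in $\|\cdot\|_{\max}$, the Kolmogorov distance between $|Z'|_\infty$ and $|Z|_\infty$ is at most $C'\Delta^{1/3}\max\{1,\log(2P/\Delta)\}^{2/3}$ (\cite{cck2013gaussian}, Lemma 3.1).
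\item[(G3)] $\sup_x\mP(||Z|_\infty-x|\leq\eta)\leq C'\eta\sqrt{\log P}$ (\cite{cck2017central}, Lemma A.1).
\end{itemize}

\begin{proof}[Proof of Theorem \ref{gauss}]
The entries of $U_t$ are bounded by $2L$. By Cauchy--Schwarz, $\mE\xi_{tk}^2\geq G_{kk}^2/\sigma^2$. Likewise $\mE(\Omega\xi_t)_j^2\geq1/\sigma^2$, because $\mE[(\Omega\xi_t)_j\eps_{tj}]=1$. Since $\xi_t$ and $\xi_{t-1}$ are independent, the diagonal of $D$ lies in $[c,C]$.

Let $M=\lceil n^{1/4}\rceil$ and $w=\lfloor(n-1)/(M+1)\rfloor$. Choose $w$ blocks of $M$ consecutive indices, separated by single indices. At most $Cn^{3/4}$ indices are left over. By Azuma's inequality, their contribution to the normalized sum is at most $Cn^{-1/8}\sqrt{\log(np)}$ with probability tending to one. This is negligible by (G3).

The block sums multiplied by $\sqrt{w/n}$ are i.i.d., and their coordinates are sub-Gaussian by Azuma's inequality. Their covariance is $(wM/n)D=(1+O(n^{-1/4}))D$. Apply (G1) and (G2) with $P=p^2$. Both errors vanish when $\log p=o(n^{1/10})$.
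\end{proof}

\section{Proofs of Results in Section \ref{LB}}
Both proofs use a chain that amplifies its input. Given angles $\phi_1,\dots,\phi_k$, let $T$ be the $2k\times2k$ matrix with diagonal blocks $\big(\begin{smallmatrix}2\cos\phi_j&-1\\1&0\end{smallmatrix}\big)$, entries $T_{2j+1,2j}=36$, and zeros elsewhere. Forward substitution through the blocks gives
\begin{equation}\label{chain}
\|T\|\leq39,\quad\det(w-T)=\prod_j(w^2-2w\cos\phi_j+1),\quad e_{2k}^\top(w-T)^{-1}e_1=\frac{36^{k-1}}{\det(w-T)}.
\end{equation}
Unused coordinates of $X_t$ are taken to be independent white noise.

\begin{proof}[Proof of Theorem \ref{lower}]
For the last assertion, take $A=\delta e_1e_j^\top$, $2\leq j\leq p$, with standard normal innovations. Each law has Kullback--Leibler divergence at most $(n+1)\delta^2/2$ from white noise. Fano's inequality applies with $\delta=c\sqrt{\log p/n}$.

For the first assertion, we build two stable systems whose spectra nearly agree outside a narrow band, and then hide that band. Let $d$ be the largest even integer not exceeding $\min(s,n)/2$, and $k$ the largest even integer not exceeding $c_1\min(d,\log\gamma)$. Put
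$$m=3k,\qquad\theta=c_2\min(d/n,1/k),\qquad\beta=100\theta.$$
We choose $c_2$ and $c_1$ small, and then the constant in the theorem large. Thus $cr_n\leq k\theta\leq c_2r_n$ and $1/\theta\leq n^2$. Also $k/\log n$ is as large as we wish, so every fixed power of $n$ below is at most $(3/2)^k$.

Let $r\in[1-\theta,1-\theta/2]$ solve $r^2+r\theta+\theta^2=1$, and set $\chi(z)=(z-r)^m+\theta^m$. Its roots are $z_j=r+\theta\me^{i\phi_j}$, with $\phi_j$ the odd multiples of $\pi/m$ in $(-\pi,\pi)$. They satisfy
$$|z_j|^2-1=r\theta(2\cos\phi_j-1).$$
Since $k$ is even, exactly $k$ roots lie outside the unit circle, and all roots are at distance at least $c\theta/m$ from it. Write $\chi=\chi_+\chi_-$, where the monic factor $\chi_+$ has the outer roots. Partial fractions give
\begin{equation}\label{pf}
\frac{\theta^m}{|\chi(z)|}\leq\sum_j\frac\theta{m|z-z_j|}\leq Cm,\qquad|z|=1.
\end{equation}

\emph{Step 1: an explosive block and its reflection.}
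Let $\alpha_j$ be the reciprocals of the outer roots. Let $\Phi$ be the matrix, in an orthonormal basis, of the backward shift on the real sequences in $\mathrm{span}\{(\alpha_j^t)_{t\geq0}\}\subset\ell_2$. Its eigenvalues are the $\alpha_j$, and $I-\Phi^\top\Phi$ is positive semidefinite of rank one. So its singular values are $1,\dots,1,\Delta$, where $\Delta=\prod|\alpha_j|$ and $1-\Delta\asymp k\theta$. Write $I-\Phi\Phi^\top=bb^\top$. Then
\begin{equation}\label{iso}
|b|_2^2=1-\Delta^2,\qquad|\Phi^\top b|_2=\Delta|b|_2,\qquad\sum_{t\geq0}\Phi^tbb^\top(\Phi^t)^\top=I.
\end{equation}
With $x_j=1-|\alpha_j|^2\in[0,C\theta]$,
$$\|I-\Phi\|_F^2=\sum|1-\alpha_j|^2+\Big\{\sum x_j-1+\prod(1-x_j)\Big\}\leq C(k\theta)^2.$$
Put $E=\Phi^{-\top}$, so that $\|E-I\|\leq Ck\theta$ and $\det(z-E)=\chi_+(z)$. Define
$$\Gamma=\sum_{t\geq0}(\Phi^t)^\top\Phi^t,\qquad\Sigma'=I-\Gamma^{-1},\qquad E'=\Sigma'E.$$
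As $\Gamma\succeq(1+\Delta^2)I$, we have $I/4\preceq\Sigma'\preceq I$. From $\Gamma-I=\Phi^\top\Gamma\Phi$ we get $\Sigma'^{-1}=I+E^\top\Gamma^{-1}E$ and $E'=(\Gamma-I)\Phi(\Gamma-I)^{-1}$. Hence $E'$ is stable, and expanding both sides shows
\begin{equation}\label{flip}
(z-E')^*\Sigma'^{-1}(z-E')=(z-E)^*(z-E),\qquad|z|=1.
\end{equation}
This is the classical reflection of roots, which preserves the spectrum.

The reflection moves one entry substantially. For $x=(I-\Phi)b$, \eqref{iso} gives $x^\top\Gamma x=\|I-\Phi\|_F^2$ and $|x|_2\geq b^\top x/|b|_2\geq(1-\Delta)|b|_2$. Therefore $\lambda_{\min}(\Gamma)\leq C/(k\theta)$. Choose the basis so that $\Gamma$ is diagonal, with this eigenvalue first. Then $\Sigma'$ is diagonal, and
\begin{equation}\label{gap}
E_{11}-E'_{11}=E_{11}/\lambda_{\min}(\Gamma)\geq ck\theta.
\end{equation}

\emph{Step 2: stabilization by an exponentially small feedback.}
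By \eqref{iso}, the function $b^\top(z-E)^{-1}u=-\sum_{t\geq0}z^t(\Phi^tb)^\top\Phi^\top u$ has norm $|\Phi^\top u|_2\geq|u|_2/2$ in $L^2$ of the unit circle. By counting dimensions, these functions exhaust the real polynomials of degree below $k$ divided by $\chi_+$. So there is a real $u$ with
$$b^\top(z-E)^{-1}u=\theta^k/\chi_+(z),\qquad|u|_2\leq2\max_{|z|=1}\theta^k/|\chi_+(z)|\leq Cm9^k.$$
For the last bound, the ratio is at most one if $|z-r|\geq2\theta$. Otherwise $|\chi_-(z)|\leq(3\theta)^{2k}$, and \eqref{pf} applies.

Let $F=rI+\theta T$, with $T$ built from the $k$ angles $\phi_j\in(\pi/3,\pi)$. Then $\det(z-F)=\chi_-(z)$. Define
$$B=\begin{pmatrix}E&0\\\theta e_1b^\top&F\end{pmatrix},\qquad B_0=B+36^{1-k}\binom u0e_m^\top,\qquad B_1=\begin{pmatrix}E'&0\\\theta e_1b^\top&F\end{pmatrix},$$
with $\Sigma_0=I$ and $\Sigma_1=\diag(\Sigma',I)$. By \eqref{chain} and the determinant formula for a rank-one update,
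$$\det(z-B_0)=\chi(z)\{1-\theta^m/\chi(z)\}=(z-r)^m.$$
So $B_0$ and $B_1$ are stable. Also $\|B_0-B\|\leq3^{-k}$ and $B_1=\Sigma_1B$, so both have norm at most $1+Ck\theta$. By \eqref{gap}, their $(1,1)$ entries differ by at least $ck\theta$.

\emph{Step 3: resolvents and spectra.}
Let $z=\me^{i\omega}$ with $|\omega|\leq\pi$. Since $\Phi$ is a contraction, $Y=(I-z\Phi^\top)^{-1}$ satisfies $Y+Y^*\succeq0$. In a Schur basis $Y$ is triangular, so $|Y_{ij}|\leq2\max_l|Y_{ll}|\leq Cm/\theta$; this argument is from \cite{davies2006eigenvalue}. Hence $\|(z-E)^{-1}\|\leq n^C$.

If $|\omega|\geq\beta$, then $|z-r|\geq40\theta$ and $\|(z-F)^{-1}\|\leq1/\theta$. If $|\omega|<\beta$, put $w=(z-r)/\theta$, so that $|w|\leq101$. Then \eqref{pf} gives $|\det(w-T)|\geq c/(m102^k)$, and
$$\|(w-T)^{-1}\|\leq\|w-T\|^{2k-1}/|\det(w-T)|\leq C^k.$$
Thus $\|(z-B)^{-1}\|$ is at most $n^C$ for $|\omega|\geq\beta$, and at most $C^k$ everywhere.

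Let $f_i=(z-B_i)^{-1}\Sigma_i(z-B_i)^{-*}$ be the spectral density of the stationary VAR $U^i$ with parameters $(B_i,\Sigma_i)$. By \eqref{flip}, $f_1=(z-B)^{-1}(z-B)^{-*}$. For $B_0$, the reciprocal of the Sherman--Morrison denominator has modulus $|\chi(z)/(z-r)^m|\leq1+2^m$. So, for an absolute $C_3$,
\begin{equation}\label{spec}
\|(z-B_i)^{-1}\|\leq C_3^k,\qquad I/9\preceq f_i\preceq C_3^{2k}I.
\end{equation}
For $|\omega|\geq\beta$ we have $\|B_0-B\|\,\|(z-B)^{-1}\|\leq2^{-k}$, so $f_0$ lies between $(1\pm C2^{-k})f_1$. Cauchy's formula and \eqref{spec} give $\sup_t\|B_i^t\|\leq C_3^k$. Choose $c_1$ so that $m\leq d$, $C_3^{2k}\leq2^d$ and $C_3^k\leq\sqrt\gamma$.

\emph{Step 4: filtering out the band.}
Take distinct $\omega_1,\dots,\omega_{d/2}\in(0,\beta)$, and let $q(z)=\prod_j(1-2z\cos\omega_j+z^2)=\sum_lq_lz^l$. Put $Y_t^i=\sum_lq_lU_{t-l}^i$ for $d\leq t\leq n$. A linear form in $Y^i$ has variance $\int y^\top f_i\bar y\,d\omega/2\pi$, where $y=qx$ and $x$ is a vector polynomial of degree at most $n-d$.

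The Taylor coefficients of $1/q$ are dominated by those of $(1-z)^{-d}$, so $\|x\|_{L^2}\leq\binom nd\|y\|_{L^2}$. On $|\omega|<\beta$ we have $|q|\leq(2\beta)^d$, and $(2\beta)^d\binom nd\leq(200\me c_2)^d\leq2^{-d}$. Hence this band carries at most a fraction $4^{-d}$ of $\|y\|_{L^2}^2$. By \eqref{spec}, it contributes at most a fraction $9\cdot2^{-d}$ of either variance. So the covariances of $Y^0$ and $Y^1$ agree within factors $1\pm C2^{-k}$. These Gaussian vectors have dimension at most $n^2$, and Pinsker's inequality gives $\TV(Y^0,Y^1)\leq Cn2^{-k}\leq1/10$.

\emph{Step 5: hiding the band.}
Let $R$ be the $d\times d$ block diagonal matrix of rotations by the $\omega_j$. Let $H$ be $m\times d$ with i.i.d.\ $N(0,\Lambda^2)$ entries. For $0<\varrho<1$ and $\epsilon=\sqrt{1-\varrho^2}$, put
$$A_i=\begin{pmatrix}I&\epsilon H\\0&I\end{pmatrix}\begin{pmatrix}B_i&0\\0&\varrho R\end{pmatrix}\begin{pmatrix}I&-\epsilon H\\0&I\end{pmatrix},$$
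with innovation covariance $\diag(\Sigma_i,I)$. Write $(Z_t,V_t)$ for the stationary solution given $H$, and $\eta_t$ for the innovations of $V_t$. With $g=\epsilon V_0\sim N(0,I)$,
$$Z_t=U_t^i+\epsilon HV_t-\epsilon\sum_{j\geq0}B_i^jH\eta_{t-j}=U_t^i+HR^tg+\upsilon_t.$$
The remainder $\upsilon_t$ is a function of $(H,\eta)$ and tends to zero in probability as $\varrho\to1$. The vector $(U_t^i)_{0\leq t\leq n}$ is a nondegenerate Gaussian independent of $(H,\eta)$. So deleting $\upsilon$ changes the law of the data by $o(1)$ in total variation, as $\varrho\to1$ with $\Lambda$ fixed.

Let $\mathcal N$ be the kernel of the map $U^i\mapsto Y^i$. It consists of the sequences whose coordinates are combinations of sinusoids with frequencies $\omega_j$. Given $V$, the sequence $(HR^tg)_{0\leq t\leq n}$ is $\Lambda$ times a Gaussian vector that is almost surely nondegenerate on $\mathcal N$, and whose law depends only on $g$. So deleting the orthogonal projection of $U^i$ on $\mathcal N$ changes the law by $o(1)$ as $\Lambda\to\infty$, uniformly in $\varrho$. What remains of $U^i$ is a fixed function of $Y^i$.

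Take $\Lambda$ large and then $\varrho$ close to one. By Step 4, the two mixtures over $H$ are within $1/5$ in total variation, and we may also arrange that $\epsilon\|H\|\leq\theta$ with probability at least $0.95$. On this event, $\|A_i\|\leq1+Ck\theta\leq1+r_n$ and $\sup_t\|A_i^t\|\leq4C_3^k\leq\gamma$. The rows have at most $m+d\leq s$ nonzero entries, so the model lies in $\mathcal P$. The $(1,1)$ entries do not depend on $H$ and differ by at least $cr_n$. By Le Cam's inequality, any estimator errs by half this amount with probability at least $(1-1/5)/2-0.05>1/3$ under some model in $\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
The starting point is a repeated explosive root, for which least squares is known to be inconsistent (\cite{phillips2013inconsistent}). For a unit vector $w\in\mR^2$, let $P_w$ be the law of the bivariate VAR started at zero with matrix $A_w=2I-\frac32ww^\top$ and innovation covariance $I-\frac34ww^\top$. Let $P$ be the law for the pair $(2I,I)$. The log-likelihood ratio telescopes, giving
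$$\frac{dP_w}{dP}=2^n\exp\Big\{-\frac32(w^\top X_n)^2\Big\}.$$
Under $P$ we have $|X_n|_2\leq2^{n+1}$ with probability at least $3/4$. On this event, a uniformly distributed $w$ has $|w^\top X_n|\leq1$ with probability at least $c2^{-n}$. So the mixture $\bar P$ of the $P_w$ has overlap $\int\min(dP,d\bar P)\geq c_3>0$. The products $P\otimes\bar P$ and $\bar P\otimes P$ then have overlap at least $c_3^2$. They correspond to $B=\diag(2I,A_w)$ and $B=\diag(A_w,2I)$, for which $B_{11}+B_{22}$ equals $4$ and $5/2$ respectively.

We now embed $B$ in a stable matrix. Let the columns of $O\in\mR^{4\times3}$ be an orthonormal basis of $\ker(B-2I)$. Fix $W\in\mR^{3\times4}$ with orthonormal rows and kernel spanned by $(1,0,1,0)^\top$. Then $WO$ is invertible whenever $w_1\neq0$. Hence $\|(WO)^{-1}\|\leq C$ outside a set of $w$ of probability $c_3^2/8$.

Let $F=2T$, with $T$ built from the angles $2\pi j/(2k+1)$, $1\leq j\leq k$. Then $(z-2)\det(z-F)=z^{2k+1}-2^{2k+1}$. Put
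$$A=\begin{pmatrix}B&-4\cdot36^{1-k}\,O(WO)^{-1}(e_{2k}^\top\otimes I_3)\\e_1\otimes W&F\otimes I_3\end{pmatrix},$$
and give the $6k$ new coordinates standard normal innovations. For the retained $w$ we have $\|A\|\leq C$, and each row has at most six nonzero entries. Since $(z-B)^{-1}O=O/(z-2)$, a Schur complement and \eqref{chain} give
$$\det(z-A)=(z-\tfrac12)\big\{(z-2)\det(z-F)+2^{2k+1}\big\}^3=(z-\tfrac12)z^{6k+3}.$$
So $\rho(A)=1/2$.

Let $A^\circ$ be $A$ with its upper right block deleted. Under $A^\circ$, the new coordinates are generated from the first four by a kernel that depends neither on $w$ nor on the hypothesis. So the overlap of the two mixtures is still at least $c_3^2$. Because $X_0=0$ and $\|A^\circ\|\leq C$, the Kullback--Leibler divergence of the law under $A^\circ$ from the law under $A$ is at most
$$2\|A-A^\circ\|^2\sum_{t<n}\mE_{A^\circ}|X_t|_2^2\leq36^{-2k}kn^2C^n.$$
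Take $k=C_4n$ with $C_4$ a large integer, so that the total variation distance is at most $c_3^2/8$. For any test between the two hypotheses, the two error probabilities, averaged over the retained $w$, then sum to at least $c_3^2/2$. If $\|\widetilde A-A\|_{\max}<3/8$, comparing $\widetilde A_{11}+\widetilde A_{22}$ with $13/4$ selects the correct hypothesis. This proves the theorem.
\end{proof}

\end{document}
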